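\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,braket}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{Normalized Gradient Descent Can Take Exponential Time in Variational Quantum Algorithms without Barren Plateaus or Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalized gradient descent (NGD) and its historical variant have been proposed as remedies for vanishing gradients in variational quantum algorithms.
We show that they can need exponentially many iterations on a landscape with neither a barren plateau nor a spurious local minimum.
We construct a one-dimensional 3-local Hamiltonian on $n$ qubits, with bounded terms, whose unique ground state is prepared by one layer of $R_y$ gates.
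From uniformly random initial parameters, with probability at least $0.99$, the energy error stays above a positive constant for $\Omega(2^{n/2})$ iterations.
This holds for NGD with any learning rates up to $0.15$, and for historical NGD with any number of past gradients as long as no parameter varies by more than $0.15$ within an update.
The bound tolerates small constant errors in the gradient.
For historical NGD with arbitrary fixed hyperparameters and capped learning rates, we prove a $2^{\Omega(n)}$ bound from a specified initial point with exact gradients.
Finally, the worst-case running time of continuous-time NGD over $k$-local Hamiltonians with this ansatz is $2^{\Theta(n\log k)}$ for $3\le k\le n$, and landscapes with a single local minimum attain this order.
\end{abstract}

\section{Introduction}

A variational quantum algorithm (VQA) prepares a trial state with a parameterized circuit and lets a classical optimizer choose the parameters.
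In the variational quantum eigensolver \cite{peruzzo}, the objective is the energy of a Hamiltonian.
Two obstacles to this optimization are well documented.
One is the barren plateau, where the partial derivatives at random parameters have exponentially small variance \cite{mcclean,cerezo}.
The other is the presence of traps, that is, local minima that are not global \cite{bittel,anschuetz}.
Conditions that exclude traps are studied in \cite{wiedmann,qin}, and \cite{qin} notes that a barren plateau can still slow down a trap-free problem.

Suzuki, Yano, Raymond, and Yamamoto \cite{suzuki} proposed to train VQAs by normalized gradient descent (NGD), whose step length does not depend on the size of the gradient.
NGD leaves saddle points quickly in continuous time \cite{murray}, and it has a convergence guarantee for strictly-locally-quasi-convex (SLQC) functions \cite{hazan}.
Ref.~\cite{suzuki} also introduced the \emph{historical NGD}, which combines several past normalized gradients.
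In its simulations, both methods crossed plateaus on which gradient descent (GD) stalled.

We ask how far this benefit can extend.
In continuous time, normalization changes the speed along a gradient trajectory but not the trajectory itself, so the cost of NGD is the \emph{length} of the trajectory.
This explains the success of NGD on the narrow gorge $1-\prod_j\cos^2(x_j/2)$ of \cite{cerezo}.
There each angle moves monotonically to the nearest multiple of $2\pi$, and the length is at most $\pi n$ despite the barren plateau.
Since the parameters are angles, a global minimizer always lies within distance $\pi\sqrt n$.
One might therefore hope that NGD is efficient whenever there are no traps.

We give two results on this question.
The first refutes the hope.
For a 3-local spin chain and one layer of $R_y$ gates, the landscape has no trap and no barren plateau, yet randomly initialized NGD needs $\Omega(2^{n/2})$ iterations to reach a small constant error, with probability $0.99$ (Theorem~\ref{thm:random}).
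The bound covers every rule that descends along a nonnegative combination of nearby gradients, with all parameters varying by at most $0.15$ per update.
Longer updates of the historical NGD are treated from a specified initial point (Corollary~\ref{cor:long}).
The second result determines how long trajectories can be.
For $k$-local Hamiltonians with this ansatz and $3\le k\le n$, the worst-case length is $2^{\Theta(n\log k)}$ (Theorem~\ref{thm:length}).

The closest earlier results come from classical optimization.
Du et al.~\cite{du} showed that randomly initialized GD can take exponential time without traps.
In their example the time is spent near saddle points, which is the delay that normalization is meant to remove.
A valley made by repeatedly doubling an angle is the idea of Nesterov's Chebyshev--Rosenbrock function \cite{gurbuzbalaban}, and we borrow it.
For that function, Jarre \cite{jarre} proved that piecewise linear descent paths from a designated starting point need exponentially many segments.
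Our first theorem concerns random starting points and noisy iterations whose energy need not decrease, and it uses a confinement argument instead of sublevel sets.
Path lengths under convexity and related assumptions are studied in \cite{gupta}.
Our upper bound adapts the talweg method of D'Acunto and Kurdyka \cite{dacunto}.
The matching lower bound has to respect that each circuit parameter enters the energy with frequency one.
It uses sign matrices with very large inverses, in the spirit of Alon and Vu \cite{alon}.

Section~\ref{sec:prelim} describes the optimizers and a family of Hamiltonians.
Section~\ref{sec:lower} proves the iteration bounds, Section~\ref{sec:length} treats trajectory lengths, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $\T=\mathbb R/2\pi\mathbb Z$.
For $\xi\in\mathbb R$, let $\bar\xi\in[-\pi,\pi)$ be its representative modulo $2\pi$.
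We will use
\begin{equation}\label{eq:cos}
2\bar\xi^{\,2}/\pi^2\le 1-\cos\xi\le\bar\xi^{\,2}/2 .
\end{equation}
Iterates are points of $\mathbb R^n$ and are not reduced modulo $2\pi$.

\subsection{Normalized Gradient Descent}

Write $\hat g(\x)=\nabla f(\x)/\|\nabla f(\x)\|$, with $\hat g=0$ at critical points.
NGD is the iteration $\x_{t+1}=\x_t-\eta_t\hat g(\x_t)$.
Its continuous-time version $\dot\x=-\hat g(\x)$ follows a gradient trajectory at unit speed, so its running time is the length of that trajectory.

A function is $(\epsilon,\kappa,\x^*)$-SLQC at $\x$ if either $f(\x)-f(\x^*)\le\epsilon$, or $\nabla f(\x)\ne0$ and $\langle\nabla f(\x),\y-\x\rangle\le0$ whenever $\|\y-\x^*\|\le\epsilon/\kappa$.
If this holds at all iterates, NGD with $\eta_t=\epsilon/\kappa$ reaches error $\epsilon$ within $\kappa^2\|\x_0-\x^*\|^2/\epsilon^2$ steps \cite{hazan}.

\subsection{Historical NGD}

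One update of NGD$m$ \cite{suzuki} starts from $\y_1=\x_t$ and generates $\y_2,\dots,\y_m$ by ordinary NGD with rate $\eta$.
With $\hat g_i=\hat g(\y_i)$, it then sets $\x_{t+1}=\x_t-\sum_{i=1}^m\lambda_i\hat g_i$, where $\lambda\in[0,\Gamma]^m$ minimizes
\[
\Big\|\sum_i\lambda_i\hat g_i\Big\|^2-2\eta\sum_i\lambda_i\Big(1+\sum_{j<i}\langle\hat g_i,\hat g_j\rangle\Big).
\]
The simulations in \cite{suzuki} use $\eta=0.05$ and the cap $\Gamma=1000$.
Comparison with $\lambda=0$ gives $\|\x_{t+1}-\x_t\|^2\le m(m+1)\eta\Gamma$.
Hence the points of one update have Euclidean diameter at most
\begin{equation}\label{eq:D}
D=(m-1)\eta+\sqrt{m(m+1)\eta\Gamma}.
\end{equation}

\subsection{Hamiltonians with Linear Phases}

Our ansatz is $\ket{\x}=\bigotimes_{j=1}^nR_y(x_j)\ket0$, and the objective is $f(\x)=\bra{\x}H\ket{\x}$.
A \emph{phase} is a linear form $\langle a,\x\rangle$ with $0\ne a\in\{0,\pm1\}^n$.
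A family of $n$ phases is \emph{unimodular} if its coefficient matrix has an integer inverse.

Let $\ket{s}_Y$, $s\in\{0,1\}^n$, be the product basis formed from $\ket{0}_Y=(\ket0+i\ket1)/\sqrt2$ and $\ket{1}_Y=(\ket0-i\ket1)/\sqrt2$.
For a vector $a$ with support $S$, let $a^+,a^-\in\{0,1\}^S$ indicate its positive and negative entries.
On the qubits in $S$, define
\[
h_a=2^{|S|-1}\ket{\chi_a}\bra{\chi_a},\qquad
\ket{\chi_a}=\ket{a^+}_Y-\ket{a^-}_Y .
\]
This operator is positive semidefinite and has norm $2^{|S|}$.

\begin{lemma}\label{lem:landscape}
Let $H=\sum_aw_ah_a$, where $a$ ranges over a unimodular family and $w_a\ge1$. Then
\begin{equation}\label{eq:f}
f(\x)=\sum_aw_a\big(1-\cos\langle a,\x\rangle\big),
\end{equation}
and $\ket0^{\otimes n}$ is a ground state with energy $0$.
On $\T^n$, all critical points of $f$ are nondegenerate, and $\x=0$ is the only local minimum.
For uniform $\x$, the phases are independent and uniform in $\T$, and $\mathrm{Var}[\partial_jf]\ge1/2$ for every $j$.
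\end{lemma}
\begin{proof}
Up to a global phase, $\ket{\x}=2^{-n/2}\sum_se^{i\langle s,\x\rangle}\ket s_Y$. Therefore
\[
\bra{\x}h_a\ket{\x}=\tfrac12\big|e^{i\langle a^+,\x\rangle}-e^{i\langle a^-,\x\rangle}\big|^2=1-\cos\langle a,\x\rangle .
\]
Since $H\succeq0$ and $f(0)=0$, the state $\ket0^{\otimes n}$ is a ground state.
The map from $\x$ to its phases is a diffeomorphism of $\T^n$ that preserves the uniform measure.
In these coordinates \eqref{eq:f} is separable, which gives the claims on critical points and independence.
Finally, $\mathrm{Var}[\partial_jf]=\frac12\sum_aw_a^2a_j^2\ge\frac12$.
\end{proof}

\section{Exponential Lower Bound for NGD}\label{sec:lower}

We first define a class of iterations that contains NGD.
We then introduce the Hamiltonian and prove three lemmas, from which the bounds follow.

\subsection{Local Gradient Sequences}

Throughout this section, $r=0.15$.

\begin{definition}\textbf{(Local gradient sequence)}\label{def:local}
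A sequence $\x_0,\x_1,\dots$ is \emph{local} if each step is a finite sum
\[
\x_{t+1}=\x_t-\sum_i\lambda_i\big(\nabla f(\y_i)+e_i\big),
\]
where $\lambda_i\ge0$, $\|e_i\|_\infty\le0.02$, and the set $\{\x_t,\x_{t+1},\y_1,\y_2,\dots\}$ has $\ell_\infty$-diameter at most $r$.
A point $\z$ is \emph{reachable in $T$ steps} from $\x_0$ if $\|\z-\x_t\|_\infty\le r$ for some local sequence and some $t\le T$.
\end{definition}

The quantities $\lambda_i,\y_i,e_i$ may be chosen with full knowledge of $f$.
The class includes the following methods.
\begin{itemize}
\item NGD with any rates $\eta_t\in[0,r]$.
The Fubini--Study metric of our ansatz is $I/4$, so the normalized quantum natural gradient \cite{stokes} is the same method.
\item NGD$m$ for any $m$, provided that no parameter varies by more than $r$ within an update.
This is automatic if $D\le r$.
\item Normalized heavy-ball or Nesterov iterations with constant momentum $\beta\in[0,1)$ and $\eta\le r(1-\beta)^2$.
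\end{itemize}
To check the last item, write the iterates as $\z_t$, with increments $d_t=\z_t-\z_{t-1}$ and $d_0=0$.
Then $d_{t+1}=\beta d_t-\eta\hat g(\y_t)$, where $\y_t=\z_t$ or $\y_t=\z_t+\beta d_t$.
The points $\x_t=\z_t+\beta d_t/(1-\beta)$ satisfy $\x_{t+1}=\x_t-\eta\hat g(\y_t)/(1-\beta)$.
Since $\|d_t\|\le\eta/(1-\beta)$, the set $\{\x_t,\x_{t+1},\y_t,\z_t\}$ has diameter at most $\eta/(1-\beta)^2$.

\subsection{The Doubling Chain}

A \emph{chain} with $\ell$ levels has $2\ell+1$ qubits on a line, with angles $u_1,v_1,\dots,u_\ell,v_\ell,u_{\ell+1}$.
Its phases are $\phi_0=u_1$ and the \emph{inner phases}
\[
\psi_j=u_j-v_j,\qquad\phi_j=u_{j+1}-u_j-v_j\qquad(1\le j\le\ell).
\]
Their matrix is triangular with diagonal entries $\pm1$, so it is unimodular.
We give weight $3$ to each $\phi_j$ and weight $2$ to each $\psi_j$.
The energy of the first $J$ levels is
\[
E_J=3\sum_{j=0}^J(1-\cos\phi_j)+2\sum_{j=1}^J(1-\cos\psi_j).
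\]
Let $H_{K,\ell}$ be the Hamiltonian of $K$ disjoint chains, on $n=K(2\ell+1)$ qubits.
Each term acts on at most three consecutive qubits and has norm at most $24$.
By Lemma~\ref{lem:landscape}, there is no trap and no barren plateau.

The basic identity is
\begin{equation}\label{eq:gear}
u_{j+1}=2u_j+\phi_j-\psi_j .
\end{equation}
While the inner phases stay fixed, turning $u_1$ by one radian turns $u_{\ell+1}$ by $2^\ell$ radians.
An optimizer could avoid this cost by letting inner phases slip by multiples of $2\pi$.
The weights are chosen to limit such slips.

\begin{lemma}
The ground state $\ket0^{\otimes n}$ of $H_{K,\ell}$ is unique.
\end{lemma}
\begin{proof}
It suffices to treat one chain.
The amplitudes of a zero-energy state in the basis $\ket s_Y$ are invariant under each exchange $a^+\leftrightarrow a^-$.
These exchanges are $1\leftrightarrow0$ on $u_1$, $01\leftrightarrow10$ on $(u_j,v_j)$, and $001\leftrightarrow110$ on $(u_j,v_j,u_{j+1})$.
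In a nonzero string, one of them clears the first $1$ and otherwise changes only earlier bits.
This decreases the string as a binary number whose last bit is the most significant.
Thus every string is connected to $0\cdots0$, and all amplitudes are equal.
\end{proof}

\begin{lemma}\label{lem:barrier}
Along a local sequence, an inner phase never crosses a level in $\pi/2+2\pi\mathbb Z$ upward, nor a level in $-\pi/2+2\pi\mathbb Z$ downward.
\end{lemma}
\begin{proof}
Write the phase as $\xi=\langle a,\cdot\rangle$.
By \eqref{eq:f}, the value of $\langle a,\nabla f\rangle$ is
\begin{align*}
&4\sin\psi_j+3\sin\phi_{j-1} &&(\xi=\psi_j),\\
&9\sin\phi_j-3\sin\phi_{j-1}-3\sin\phi_{j+1}+2\sin\psi_{j+1} &&(\xi=\phi_j),
\end{align*}
where terms with index $\ell+1$ are omitted.
Suppose that $\xi(\x_t)\le b<\xi(\x_{t+1})$ with $b\in\pi/2+2\pi\mathbb Z$.
Since $\|a\|_1\le3$, the values of $\xi$ at all points of this step lie in an interval of length $3r=0.45$, which contains $b$.
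Hence $\sin\xi(\y_i)\ge\cos0.45>0.9$ for every $i$.
Whatever the other phases are, $\langle a,\nabla f(\y_i)+e_i\rangle$ is then at least
\[
\min\{3.6-3-0.04,\ 8.1-8-0.06\}>0 .
\]
As $\lambda_i\ge0$, we obtain $\xi(\x_{t+1})\le\xi(\x_t)$, a contradiction.
The downward case is symmetric.
\end{proof}

Fix a chain, an integer $1\le J\le\ell$, and an initial point $\x_0$.
Let $N_j\in\{1,2,3\}$ be one plus the number of phases $\xi\in\{\phi_j,\psi_j\}$ with $|\bar\xi(\x_0)|>\pi/2$.
Let $P\in\T$ be the value at $\x_0$ of
\[
u_1+\sum_{j=1}^J2^{-j}(\bar\phi_j-\bar\psi_j).
\]

\begin{lemma}\label{lem:freeze}
There is a set $A\subset\T$, determined by the initial inner phases modulo $2\pi$, with $0\in A$ and $|A|\le N_1\cdots N_J$, such that the following holds.
If a point $\z$ with $E_J(\z)\le4^{-J}$ is reachable in $2^{\ell-J}$ steps, then
\[
\mathrm{dist}(P,A)\le5\pi\,2^{-J}.
\]
\end{lemma}
\begin{proof}
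By unimodularity, we may translate everything by a vector of $2\pi\mathbb Z^n$ so that all initial phases lie in $[-\pi,\pi)$.
Iterating \eqref{eq:gear} gives
\begin{align}
2^{-J}u_{J+1}&=u_1+\sum_{j=1}^J2^{-j}(\phi_j-\psi_j),\label{eq:head}\\
u_{J+1}&=2^{J-\ell}u_{\ell+1}-\sum_{j=J+1}^\ell2^{J-j}(\phi_j-\psi_j).\label{eq:tail}
\end{align}
In particular, $P=2^{-J}u_{J+1}(\x_0)$ modulo $2\pi$.

By Lemma~\ref{lem:barrier}, an inner phase $\xi$ stays in the range shown below.
Since $|\xi(\z)-\xi(\x_t)|\le0.45$, the last column follows.
\[
\begin{array}{c|c|c}
\xi(\x_0)&\xi(\x_t)&\xi(\z)-\bar\xi(\z)\\ \hline
{[-\pi/2,\pi/2]}&[-\pi/2,\pi/2]&0\\
(\pi/2,\pi)&[-\pi/2,5\pi/2]&0\text{ or }2\pi\\
{[-\pi,-\pi/2)}&[-5\pi/2,\pi/2]&0\text{ or }-2\pi
\end{array}
\]
In every case $|\xi(\x_t)-\xi(\x_0)|\le2\pi$.
Also, $u_{\ell+1}$ moves by at most $r$ per step.
For $t\le2^{\ell-J}$, Eq.~\eqref{eq:tail} and $\|\z-\x_t\|_\infty\le r$ therefore give
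\begin{equation}\label{eq:stuck}
|u_{J+1}(\z)-u_{J+1}(\x_0)|\le4\pi+2r .
\end{equation}

At $\z$, the table shows that $\phi_j-\psi_j=\bar\phi_j-\bar\psi_j+2\pi p_j$.
Here $p_j$ lies in a set $I_j$ of $N_j$ consecutive integers, which contains $0$ and is determined by the initial inner phases.
Put
\[
A=\Big\{2\pi\sum_{j=1}^J2^{-j}p_j:\ p_j\in I_j\Big\}\subset\T .
\]
By \eqref{eq:head}, $2^{-J}u_{J+1}(\z)\in A+R$ modulo $2\pi$, where $R=\bar\phi_0+\sum_{j=1}^J2^{-j}(\bar\phi_j-\bar\psi_j)$ is evaluated at $\z$.
The weighted Cauchy--Schwarz inequality, $\sum_{j\ge1}4^{-j}=1/3$, and \eqref{eq:cos} give
\[
R^2\le\Big(\frac13+\frac13\Big(\frac13+\frac12\Big)\Big)\frac{\pi^2}{2}E_J(\z)\le4\cdot4^{-J}.
\]
Together with \eqref{eq:stuck}, this yields $\mathrm{dist}(P,A)\le(4\pi+2r+2)2^{-J}\le5\pi\,2^{-J}$.
\end{proof}

We call a chain \emph{frozen} if, for $J=3$, we have $N_1=N_2=N_3=1$ and $|\bar P|>5\pi/8$.
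Then $A=\{0\}$.
By Lemma~\ref{lem:freeze}, a frozen chain has $E_3>1/64$ at every point reachable in $2^{\ell-3}$ steps.

\subsection{Random Initial Parameters}

\begin{theorem}\label{thm:random}
Consider $H_{K,\ell}$ with $\ell\ge6$, and let $\x_0$ be uniform in $[-\pi,\pi)^n$.
There is a universal constant $c>0$ such that the following statements hold.
\begin{enumerate}
\item Let $K=1$ and $1\le J\le\ell$.
With probability at least $1-\sqrt5\,(0.983)^J$, every point $\z$ reachable in $2^{(n-1)/2-J}$ steps has $f(\z)>4^{-J}$.
\item With probability at least $1-e^{-cK}$, every point $\z$ reachable in $2^{\ell-3}$ steps has $f(\z)\ge cK$.
\item With probability at least $1-e^{-cn}$, every point $\z$ reachable in $2^{\ell/2-3}$ steps gives a state whose fidelity with the ground state is at most $e^{-cn}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Condition on the initial inner phases modulo $2\pi$.
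This fixes $A$, while $u_1$, and hence $P$, remains uniform by Lemma~\ref{lem:landscape}.
The conditional probability that $\mathrm{dist}(P,A)\le5\pi\,2^{-J}$ is at most
\[
\min\Big\{1,\ 5\prod_{j=1}^J\frac{N_j}2\Big\}\le\sqrt5\prod_{j=1}^J\sqrt{N_j/2}.
\]
The $N_j$ are independent and equal $1,2,3$ with probabilities $\frac14,\frac12,\frac14$. Thus
\[
\mathbb E\sqrt{N_j/2}=\frac{1+2\sqrt2+\sqrt3}{4\sqrt2}<0.983 .
\]
Since $f\ge E_J$, the claim follows from Lemma~\ref{lem:freeze}.

2) The chains are frozen independently, each with probability $p=2^{-6}\cdot\frac38$.
By the Chernoff bound, at least $pK/2$ of them are frozen with probability at least $1-e^{-pK/8}$.
Each frozen chain contributes more than $1/64$ to the energy.

3) Lemma~\ref{lem:freeze} also applies to a final segment $u_i,v_i,\dots,u_{\ell+1}$ of a chain, with $u_i$ in the role of $\phi_0$ and $E_J$ defined accordingly.
Indeed, its proof uses the dynamics only through Lemma~\ref{lem:barrier} and the bound on the step length.
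Take all segments with $i\equiv1\pmod4$ and $i\le\ell/2+1$.
There are $M\ge K\ell/8\ge n/24$ of them, each with at least $\ell/2$ levels.
Whether a segment is frozen depends only on its first seven angles, and these sets of angles are disjoint.
So at least $pM/2$ segments are frozen with probability at least $1-e^{-pM/8}$.

If the first seven angles of a segment are all within $\alpha$ of $2\pi\mathbb Z$, then \eqref{eq:cos} gives $E_3\le54\alpha^2$.
At $\z$, each frozen segment therefore has one of these angles at distance more than $1/60$ from $2\pi\mathbb Z$.
The fidelity is $\prod_j\cos^2(z_j/2)\le(\cos\frac1{120})^{pM}$.
\end{proof}

With a large constant $J$, part 1 gives a constant error for $\Omega(2^{n/2})$ steps with probability $0.99$.
With $\ell$ proportional to $1/\epsilon$ and $K$ large, part 2 shows that an error of $\epsilon$ per qubit can require $2^{\Omega(1/\epsilon)}$ steps.
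The constants are small, and we have not optimized them.

The errors $e_i$ account for measurement noise.
A partial derivative involves at most three bounded terms of the Hamiltonian.
By the parameter-shift rule and Hoeffding's inequality, $O(\log(nT/\delta))$ shots per derivative keep all errors below $0.02$ over $T$ gradient evaluations, with probability $1-\delta$.

Some restriction on the step length is necessary when the rates are arbitrary.
For almost every $\x_0$, the entries of $\nabla f(\x_0)$ are rationally independent.
The descent ray is then dense in $\T^n$, and one sufficiently long step can land near the minimum.

The Hessian at the minimum is exponentially ill-conditioned, and we claim no spectral gap for $H_{K,\ell}$.
However, the same $f$ is the energy of the gapped 1-local Hamiltonian $\sum_aw_a(I-\sigma_Z^{(a)})$ when qubit $a$ is rotated by $R_y(\langle a,\x\rangle)$.
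Parts 1 and 2 therefore also hold for that Hamiltonian, with each parameter shared by at most three gates.

\subsection{Historical NGD with Long Updates}

With the hyperparameters of \cite{suzuki}, the bound \eqref{eq:D} exceeds $r$, so the updates of NGD$m$ need not be local.
We handle this case with exact gradients and a symmetric initial point.

\begin{corollary}\label{cor:long}
Let $m,\eta,\Gamma$ be arbitrary, let $D$ be given by \eqref{eq:D}, and take $K\ge45D^2$ and $\ell\ge3$.
Start every chain of $H_{K,\ell}$ with $u_1=3\pi/4$ and all inner phases zero.
Then NGD$m$ with exact gradients has $f>K/64$ throughout its first $2^{\ell-3}$ updates.
\end{corollary}
\begin{proof}
If a point has the same angles on all chains, its gradient has the same symmetry.
All points generated by NGD$m$ therefore have it.
For two such points, $\|\x-\y\|_\infty\le\|\x-\y\|/\sqrt K$.
Each update thus has $\ell_\infty$-diameter at most $D/\sqrt K<r$, so the sequence is local.
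Every chain is frozen, because $P=3\pi/4$.
\end{proof}

For $K=\lceil45D^2\rceil$, the number of updates is $\frac18\,2^{\Omega(n/(1+D^2))}$.
This is exponential for fixed hyperparameters, and superpolynomial as long as $D=o(\sqrt{n/\log n})$.
For comparison, the diameter of the whole torus is $\pi\sqrt n$.
Conjugating the Hamiltonian by single-qubit $R_y$ gates moves the initial point to the all-zero vector, which is the initialization used for LiH and ${\rm H}_4$ in \cite{suzuki}.

\section{Worst-Case Length of Trajectories}\label{sec:length}

Let $\Lambda(n,k)$ be the supremum of the running time of continuous-time NGD with the ansatz $\ket{\x}$, over all $k$-local Hamiltonians on $n$ qubits and all initial points.
We determine the order of $\log\Lambda(n,k)$.

\subsection{Lower Bound}

Multiplying one angle by $q$ through copies of it takes about $q$ qubits.
This gives only $q^{n/q}=2^{O(n)}$.
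A Hadamard matrix lets us multiply $q$ different angles by $q$ with $2q$ qubits in total.

\begin{lemma}\label{lem:hadamard}
Let $q\ge2$ be a power of two, let $L$ be a positive multiple of $q$, and let $n\ge2L+1$.
There are a $(q+1)$-local Hamiltonian of the form in Lemma~\ref{lem:landscape} and a point $\x_0$ with $f(\x_0)=1$ such that the following holds.
Every path from $\x_0$ to $\{f\le1/16\}$ that stays in $\{f<2\}$ has length at least $\frac\pi4q^L$.
The gradient trajectory from $\x_0$ contains such a path.
\end{lemma}
\begin{proof}
Let $W$ be an $L\times L$ block-diagonal matrix whose blocks are $q\times q$ Hadamard matrices, so that $W^{\mathrm T}W=qI$.
Use the angles $u_1,\dots,u_{L+1}$ and $v\in\mathbb R^L$, and write $u=(u_1,\dots,u_L)$ and $u^+=(u_2,\dots,u_{L+1})$.
Take unit weights and the phases
\[
u_1,\qquad\psi=v-Wu,\qquad\phi=u^+-W^{\mathrm T}v .
\]
Each remaining qubit gets its own angle as a phase.
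Every phase has at most $q+1$ nonzero coefficients, all equal to $\pm1$. Moreover,
\begin{equation}\label{eq:had}
u^+-qu=\phi+W^{\mathrm T}\psi .
\end{equation}
So the $u_j$, and then $v$, are integer combinations of the phases, and the family is unimodular.

Let $\omega=(q^{-1},\dots,q^{-L})$. Taking the inner product of \eqref{eq:had} with $\omega$ gives
\[
q^{-L}u_{L+1}=u_1+\langle\omega,\phi\rangle+\langle W\omega,\psi\rangle .
\]
The coefficient vector on the right has squared norm $1+(1+q)\|\omega\|^2\le1+\frac1{q-1}\le2$.
By \eqref{eq:cos}, we have $|q^{-L}u_{L+1}|\le\pi\sqrt f$ whenever all phases lie in $(-\pi,\pi)$.

Let $\x_0$ have $u_1=\pi/2$ and all other phases zero.
Then $f(\x_0)=1$ and $u_{L+1}(\x_0)=\frac\pi2q^L$.
No phase can reach $\pm\pi$ along a path in $\{f<2\}$.
At an endpoint with $f\le1/16$ we thus have $|u_{L+1}|\le\frac\pi4q^L$, which proves the bound.
Finally, the gradient trajectory converges to a critical point of energy at most $1$.
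All critical values are nonnegative even integers, so this energy is $0$.
\end{proof}

This example shows why the SLQC guarantee does not give a polynomial bound for VQAs.
Along the gradient trajectory $f\le1$, so all phases stay in $[-\pi/2,\pi/2]$.
The function $f$ is convex on this polytope and $\kappa$-Lipschitz with $\kappa=n\sqrt{q+1}$.
For $\epsilon\le1$, the polytope contains the ball of radius $\epsilon/\kappa$ around $0$.
Hence $f$ is $(\epsilon,\kappa,0)$-SLQC at every point of the trajectory.
However, the minimizer $0$ is at distance at least $\frac\pi2q^L$ from $\x_0$, although a periodic copy of it lies within $\pi\sqrt n$.

\subsection{Upper Bound}

We follow the method of \cite{dacunto}, which compares a trajectory with the curve where the gradient is smallest on each level set.
That paper treats polynomials and trigonometric quasipolynomials.
We include a proof of the explicit estimate needed here.

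\begin{lemma}\label{lem:upper}
Let $f$ be a polynomial of total degree at most $k\ge1$ in $\cos x_j$ and $\sin x_j$, $1\le j\le n$.
Every gradient trajectory of $f$ has length at most $\pi n(4k)^n$.
\end{lemma}
\begin{proof}
Assume that $f$ is not constant.
For $s\in I=f(\T^n)$, let $\mu(s)$ be the minimum of $\|\nabla f\|$ on $\{f=s\}$.
Along a trajectory, $f$ decreases at rate $\|\nabla f\|$ per unit length.
The length is therefore at most $\int_Ids/\mu(s)$.

For $b\in\mathbb R^{2n}$, define
\begin{align*}
G_b(\x)&=\|\nabla f(\x)\|^2+\sum_j(b_j\cos x_j+b_{n+j}\sin x_j),\\
\Phi_b(\x,\nu)&=\nabla G_b(\x)-\nu\nabla f(\x).
\end{align*}
The derivative of $\Phi_b$ with respect to $b$ is everywhere onto $\mathbb R^n$.
By parametric transversality, $0$ is a regular value of $\Phi_b$ for almost every $b$.
For such $b$, the set $\Sigma=\Phi_b^{-1}(0)\subset\T^n\times\mathbb R$ is a smooth one-dimensional manifold.

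Fix $j$.
By Sard's theorem, almost every $\tau\in\T$ is a regular value of $x_j|_\Sigma$.
For such $\tau$, each point of $\Sigma\cap\{x_j=\tau\}$ is a nonsingular solution of a square polynomial system.
Its $2n-1$ unknowns are $\nu$ and $\cos x_i,\sin x_i$ for $i\ne j$.
It consists of $n-1$ circle equations and the $n$ equations $\Phi_b=0$.
The latter have degree at most $2k$, since differentiation does not raise the degree.
B\'ezout's theorem allows at most $2^{n-1}(2k)^n$ such solutions.
Integrating over $\tau$ and summing over $j$, we obtain
\begin{equation}\label{eq:bezout}
\int_\Sigma\|d\x\|\le\sum_j\int_\Sigma|dx_j|\le\pi n(4k)^n .
\end{equation}

Almost every $s\in I$ is a regular value of $f$.
For such $s$, let $\x_s$ minimize $G_b$ on $\{f=s\}$.
By the Lagrange condition, $(\x_s,\nu)\in\Sigma$ for some $\nu$.
Also $\|\nabla f(\x_s)\|^2\le\mu(s)^2+2\|b\|_1$.
Where $\nabla f\ne0$, we have $\|d\x\|\ge|df|/\|\nabla f\|$.
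The area formula for $f|_\Sigma$ then gives
\[
\int_\Sigma\|d\x\|\ge\int_I\frac{ds}{\sqrt{\mu(s)^2+2\|b\|_1}} .
\]
Combine this with \eqref{eq:bezout}, let $b\to0$ through admissible values, and apply Fatou's lemma.
\end{proof}

\begin{theorem}\label{thm:length}
Let $n\ge5$ and $3\le k\le n$.
Let $q$ be the largest power of two not exceeding $\min\{k-1,(n-1)/2\}$, and let $L=q\lfloor(n-1)/(2q)\rfloor$. Then
\[
\tfrac\pi4\,q^L\le\Lambda(n,k)\le\pi n(4k)^n .
\]
In particular, $\Lambda(n,k)=2^{\Theta(n\log k)}$ with universal constants.
The lower bound holds for a landscape with a single local minimum.
\end{theorem}
\begin{proof}
The expectation of a $k$-local term in $\ket{\x}$ has degree at most $k$ in the cosines and sines.
Lemmas~\ref{lem:hadamard} and~\ref{lem:upper} thus give the two bounds.
The asymptotic form follows from $L\ge(n-1)/4$ and $q\ge\max\{2,(k-1)/4\}$.
\end{proof}

Now consider any circuit with $n$ parameters, each used in one Pauli rotation.
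Its energy is affine in each pair $(\cos x_j,\sin x_j)$, so Lemma~\ref{lem:upper} applies with $k=n$.
The worst-case running time of continuous-time NGD over all such VQAs is therefore $n^{\Theta(n)}$, and one layer of $R_y$ gates already attains this order.

\section{Conclusion}\label{sec:conclusion}

The length of gradient trajectories is an obstacle to training VQAs that can occur without barren plateaus or traps.
On a 3-local chain, it makes randomly initialized NGD with rates up to $0.15$ exponentially slow, and no nonnegative weighting of nearby past gradients removes it while the updates remain local.
In continuous time, the worst-case cost for $k$-local Hamiltonians with a product $R_y$ ansatz is $2^{\Theta(n\log k)}$ for $k\ge3$.

These are lower bounds for optimizers, since our Hamiltonians have known product ground states.
Theorem~\ref{thm:random} does not cover ADAM, quasi-Newton methods, momentum tending to one, or long updates of NGD$m$ from a random initial point.
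We also leave open the 2-local case and the constant in the exponent of Theorem~\ref{thm:length}.
When $k\to\infty$ and $k=o(n)$, our bounds are $k^{(1/2-o(1))n}$ and $k^{(1+o(1))n}$.

\end{document}
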